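# An Orderability Dichotomy for Recovering Scores from Adversarially Corrupted Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Bradley-Terry-Luce (BTL) model, scores can be identified from corrupted comparisons when correct edges form a majority in every cut of the comparison graph. Agarwal et al. (2020) proved this and asked whether the condition permits efficient recovery on arbitrary graphs. We study the question for every comparison model in which an edge label is a bijection between the scores of its endpoints. This includes BTL and synchronization over any group. The task is to recover the score of a target item, given the score of one anchor item and a strict majority of correct edges in every cut separating the two.

We prove a dichotomy. If the labels preserve a linear order on the scores, the task takes polynomial time for every finite set of scores and labels. If they preserve none, it is NP-hard under Turing reductions for some finite set, even when the majority has a constant margin. Thus, unless P = NP, synchronization is tractable in this sense exactly for left-orderable groups. Our algorithm needs no additive structure, and with oracle access to an ordered model its running time is polylogarithmic in the number of scores. For synchronization over groups with torsion, such as rotations and permutations, we also rule out efficient recovery when *all* cuts have a majority with some constant margin, unless NP = RP.

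## 1. Introduction

Rank aggregation infers a score for each item from comparisons between pairs of items. Some comparisons may be forged, and forgeries can agree with one another. By relabeling the edges across one cut, an adversary can move a whole set of items without leaving an inconsistent cycle.

Agarwal et al. (2020) showed that cuts are the only obstruction to identifying BTL scores. Their efficient algorithm, however, applies only to Erdős-Rényi graphs, and they asked whether arbitrary graphs admit an algorithm or present a computational barrier. They also observed that their framework extends to group synchronization, where scores are rotations, permutations or other group elements.

The cut condition makes sense for all these models and guarantees uniqueness in each. We show that its computational content depends on one property of the model: whether the scores can be ranked in a way that all comparisons respect.

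### 1.1. Problem Formulation

A **comparison model** is a set $D$ of scores together with a nonempty set $\mathcal L$ of bijections of $D$, called labels, that is closed under inverses. The input is a simple graph $G=(V,E)$ on $n$ items with edge labels $\pi_{uv}=\pi_{vu}^{-1}\in\mathcal L$. There is an unknown score vector $x^*\in D^V$, and an edge is **correct** if $x^*_u=\pi_{uv}(x^*_v)$. An omniscient adversary chooses the other labels.

In BTL with exact probabilities, $D=(0,\infty)$ and a reported probability $p$ acts as multiplication by $p/(1-p)$. In synchronization, $D$ is a group acting on itself by left multiplication. We are given the score of one **anchor** $r$. In these two examples that is only a normalization.

A model is **orderable** if some linear order on $D$ makes every label increasing. BTL is orderable. A group acting on itself is orderable exactly when it is left-orderable in the usual sense.

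We ask the following questions.

- For which models can an item be recovered efficiently whenever the cuts separating it from the anchor have a correct majority?
- Does efficient recovery need additive structure, as in BTL?
- Does it help if all cuts have a correct majority, with room to spare?

**Notation.** For $S\subseteq V$, let $\operatorname{sur}(S)$, the **surplus**, be the number of correct edges crossing $(S,V\setminus S)$ minus the number of incorrect ones. An item $t$ is **majority-connected** if $\operatorname{sur}(S)>0$ whenever $t\in S$ and $r\notin S$. The condition of Agarwal et al. says that every item is majority-connected. We write $\Gamma$ for the group generated by $\mathcal L$.

### 1.2. Overview of Results

**Theorem 1** (Informal)**.** *In an orderable model, a majority-connected item can be recovered in polynomial time, for every finite set of scores and labels. In every other model, this is NP-hard for some finite set.*

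The main difficulty is that the hardness half starts from a negative hypothesis. We know only that no invariant order exists, and the model need not contain any finite symmetry. The reduction is built from the following observation.

**Example 1** (Cycles with One Error)**.** *A closed trail crosses every cut an even number of times. If it has at most one incorrect edge, it therefore contributes nonnegative surplus to every cut. The contribution is positive if two of its correct edges cross.*

We overlay such trails on vertices named by triples of scores $(a,b,c)$. Each coordinate defines a score vector that makes at most one error per trail. Suppose the first coordinate is the truth. A cut that distinguishes it from one rival, such as $\{a<b\}$ on the real line, has surplus zero. On the line there are also zero-surplus cuts that mix the rivals, such as $\{a<\max(b,c)\}$.

Our key lemma shows that, in any model, a mixed cut produces an invariant ordering. In a non-orderable model, the three coordinates therefore behave like the three ways of satisfying an exactly-one-of-three clause.

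For orderable models we prove more than the dichotomy needs.

**Theorem 2** (Informal)**.** *Given $M$ ordered scores and an oracle for a monotone comparison rule on each edge, all majority-connected items can be recovered in time $\operatorname{poly}(n,\log M)$.*

This covers win probabilities $F_{uv}(x_u,x_v)$ for any known functions that strictly increase in the first argument and strictly decrease in the second. Theorem 3 gives a version for real scores and noisy labels.

**Theorem 4** (Informal)**.** *For synchronization over a group with torsion, there is an $\epsilon>0$ such that efficient recovery is impossible unless NP = RP, even if a $\frac12+\epsilon$ fraction of every cut is correct.*

### 1.3. Related Work

Our starting point is the cut condition of Agarwal et al. (2020). Other work on adversarial ranking considers Byzantine voters (Datar et al., 2022). Recovery guarantees for synchronization have been proved under random corruption (Wang & Singer, 2013) and under bounds on the fraction of corrupted short cycles (Lerman & Shi, 2019).

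When the labels are translations of the line, least absolute deviations is a linear program (Osting et al., 2013; Huang et al., 2017; Bahreinian & Tron, 2019). Decomposing its error into level sets shows that it succeeds under the cut condition, so we claim no novelty for BTL itself. That argument needs a coordinate in which all labels are translations, and none exists if the labels do not commute. General monotone rules, such as the simply scalable models of Tversky & Russo (1969), need not have one.

Our algorithm computes a nonlinear equilibrium flow of the kind studied by Galichon et al. (2022). Such a flow is a fixed point of an $\ell_1$-contraction. Those fixed points were recently shown to be computable in polynomial time by a weighted homotopy (arXiv:2612.23939, 2026); see also Fan & Kim (2026) on the related ARRIVAL problem. Lemma 1 is in substance a special case of that result, and we prove it only to be self-contained. Our proof combines the reweighting of Clarkson (1995) with piecewise-linear path following (Katzenelson, 1965). What is new on the algorithmic side is the reduction from robust recovery to this equilibrium.

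Dichotomies for valued constraint satisfaction (Thapper & Živný, 2016) concern exact optimization and do not draw our line. Minimizing the number of incorrect edges is NP-hard even for translations, because it contains multiway cut. For two-element groups, the all-cuts condition is the signed-graph form of the stability of Bilu & Linial (2012). Makarychev et al. (2014) solve Max-Cut when the stability factor is polylogarithmic. Our gadget is a dictatorship test in the tradition of Bellare et al. (1998), and our Turing reduction uses the self-reduction of Even et al. (1984).

## 2. A Dichotomy for General Graphs

The uniqueness argument of Agarwal et al. applies to one item at a time.

**Proposition 1.** *Suppose two score vectors agree at $r$, and $t$ is majority-connected under each of them in the same labeled graph. Then they agree at $t$.*

Indeed, let $S$ be the set where they differ. No edge leaving $S$ is correct under both, so the two surpluses of $S$ cannot both be positive. Hence $t\notin S$.

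For BTL and for synchronization, the condition is also necessary in the sense of Agarwal et al. Suppose a set $S$ containing $t$ but not $r$ has $\operatorname{sur}(S)\le0$. Multiply the scores in $S$ on the right by a nonidentity element. The adversary can label its edges in the cut to agree with the new vector, which then needs no more corruptions than the truth.

For finite sets $D_0\subseteq D$ and $\mathcal L_0\subseteq\mathcal L$, let $\mathrm{Recover}(D_0,\mathcal L_0)$ be the following problem. The input is a graph with labels in $\mathcal L_0$, an anchor with its score, and a target $t$. We are promised that $t$ is majority-connected under some $x^*\in D_0^V$ with that anchor score. The output is $x^*_t$. Passing to finite subsets lets us treat arbitrary models without assumptions on how they are represented.

**Theorem 1.** *Let $(D,\mathcal L)$ be any comparison model.*

1. *If it is orderable, then $\mathrm{Recover}(D_0,\mathcal L_0)$ is solvable in deterministic polynomial time for all finite $D_0$ and $\mathcal L_0$.*
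2. *Otherwise, there are finite $D_0,\mathcal L_0$ and a constant $\epsilon>0$ for which $\mathrm{Recover}(D_0,\mathcal L_0)$ is NP-hard under polynomial-time Turing reductions. This holds even if at least half of every cut is correct, and at least a $\frac12+\epsilon$ fraction of every cut separating $t$ from $r$ is correct.*

**Corollary 1.** *Assume P $\ne$ NP. In synchronization over a group, $\mathrm{Recover}(D_0,\mathcal L_0)$ is in P for all finite $D_0,\mathcal L_0$ if and only if the group is left-orderable.*

The boundary is neither commutativity nor torsion. Free groups and braid groups are left-orderable (see Deroin et al., 2014), so they are tractable. Torsion-free finite-index subgroups of $SL_3(\mathbb Z)$ are not left-orderable (Witte, 1994), so they are hard.

## 3. Results for Orderable Models

### 3.1. Recovery Guarantees

Let the scores be $1,\dots,M$. A **monotone test** on an edge is a function $\sigma_{uv}(a,b)=-\sigma_{vu}(b,a)\in\{-1,0,1\}$ with the following property in both orientations:
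$$\sigma_{uv}(a,b)\ge0,\quad a'\ge a,\quad b'\le b,\quad (a',b')\ne(a,b)\quad\Longrightarrow\quad\sigma_{uv}(a',b')=1 .$$
The edge is correct if $\sigma_{uv}(x^*_u,x^*_v)=0$. One example is the sign of $F_{uv}(a,b)-p_{uv}$ for a strictly monotone rule $F_{uv}$ and a reported probability $p_{uv}$.

**Theorem 2.** *Given the anchor's score and oracle access to a monotone test on every edge, a deterministic algorithm running in time $\operatorname{poly}(n,\log M)$ returns $\hat x$ with $\hat x_t=x^*_t$ for every majority-connected item $t$.*

Part 1 of Theorem 1 follows. List $D_0$ in the invariant order, and let $\sigma_{uv}(a,b)$ compare $a$ with $\pi_{uv}(b)$.

For noisy data, let $\theta^*\in[-1,1]^V$ with $\theta^*_r$ known. Each edge has a known rule $F_{uv}:[-2,2]^2\to[0,1]$ with $F_{vu}(b,a)=1-F_{uv}(a,b)$. In both orientations, its slope in the first argument lies in $[\mu,\kappa\mu]$, where $\mu>0$. The reports satisfy $p_{vu}=1-p_{uv}$. We now call an edge correct if $|p_{uv}-F_{uv}(\theta^*_u,\theta^*_v)|\le\eta$.

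**Theorem 3.** *Let $\Lambda=\sum_{j=0}^{n-2}\kappa^j$ and $\epsilon>0$, and suppose $\Lambda\eta/\mu+\epsilon\le1$. Given an oracle for the sign of $F_{uv}(a,b)-p_{uv}$, one can compute in time $\operatorname{poly}(n,\log\kappa,\log(1/\epsilon))$ an estimate with*
$$|\hat\theta_t-\theta^*_t|\le\Lambda\eta/\mu+\epsilon$$
*for every majority-connected $t$. If each $F_{uv}$ depends only on $a-b$, then $\Lambda$ may be replaced by $n-1$. The algorithm need not know $\eta$.*

With $L$ independent comparisons per edge, Hoeffding's inequality makes all uncorrupted edges correct for $\eta=\sqrt{2\ln n/L}$, with probability at least $1-n^{-2}$.

### 3.2. An Algorithm for Score Recovery

Each edge sends a unit of flow in the direction in which its test is violated. We look for scores at which this flow balances.

Formally, a **flow rule** on the keys $\{0,\dots,N\}$ assigns to each edge a function $\phi_{uv}(k,l)=-\phi_{vu}(l,k)\in\{-1,0,1\}$. It is nondecreasing in $k$ and nonincreasing in $l$, and $\phi_{uv}(0,0)=\phi_{uv}(N,N)=0$. The anchor has a fixed key $k_r$.

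**Lemma 1.** *Given oracle access to a flow rule, in time $\operatorname{poly}(n,\log N)$ one can compute $y\in[0,N]^V$ with $y_r=k_r$, and numbers $f_{uv}=-f_{vu}$, such that*
$$\phi_{uv}(\lfloor y_u\rfloor,\lceil y_v\rceil)\le f_{uv}\le\phi_{uv}(\lceil y_u\rceil,\lfloor y_v\rfloor),$$
*and the net flow out of every set $S\not\ni r$ has absolute value less than $1$.*

A **grid** $Q$ consists of sets $Q_v\subseteq\{0,\dots,N\}$ containing $0$ and $N$, where $Q_r$ contains all keys. A **cell** is an interval between consecutive points of $Q_v$. It is **long** if its length is at least $2$.

Split each product of cells $[a,b]\times[a',b']$ into two triangles along the diagonal from $(a,b')$ to $(b,a')$. Let $\phi^Q_{uv}$ be the resulting piecewise-linear interpolant of $\phi_{uv}$. For $v\ne r$, put
$$Z^Q_v(y)=\frac{y_v-N/2}{nN}+\sum_{u:\{u,v\}\in E}\phi^Q_{vu}(y_v,y_u),\qquad\text{where } y_r=k_r .$$

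**Algorithm 1** Balancing the Flow

1. For each $v\ne r$, give weight $1$ to every unit interval $[j,j+1]\subseteq[0,N]$.
2. For each $v\ne r$, choose $Q_v$ with at most $4n+2$ points so that each long cell has at most a $1/(2n)$ fraction of $v$'s weight.
3. Compute a zero $y$ of $Z^Q$.
4. If no $y_v$ is interior to a long cell, return $y$ and $f_{uv}=\phi^Q_{uv}(y_u,y_v)$.
5. For each $y_v$ interior to a long cell, double $v$'s weights in that cell. Go to step 2.

The cut condition enters only through the next lemma. Theorems 2 and 3 follow by propagating bounds from the anchor along its two paths.

**Lemma 2.** *Let $y$ be as in Lemma 1, and let $t$ be majority-connected. There is a path of correct edges from $t$ to $r$ on which every step $(u,v)$ has $\phi_{uv}(\lfloor y_u\rfloor,\lceil y_v\rceil)\le0$. There is also one on which every step has $\phi_{uv}(\lceil y_u\rceil,\lfloor y_v\rfloor)\ge0$.*

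## 4. Results for Non-Orderable Models

### 4.1. Mixed Cuts Produce Orders

Call distinct scores $p,q$ **inseparable** if every $\Gamma$-invariant total preorder on $D$ ties them.

Every non-orderable model has such a pair. Otherwise, well-order the invariant total preorders and compare two scores by the first one that separates them; this gives an invariant linear order. An inseparable pair lies in a single orbit $O$, since one may rank an orbit above everything else. For the same reason, every invariant total preorder on $O$ extends to $D$, and so ties $p$ and $q$.

Consider functions $\chi:O^3\to\{0,1\}$ that satisfy, for all $a,b,c\in O$ and $h\in\Gamma$:

- **(C1)** $\chi(ha,hb,hc)=\chi(a,b,c)$.
- **(C2)** If $\chi(a,b,c)=\chi(a,hb,hc)$, then $\chi(a,hb,c)$ has the same value.

**Lemma 3** (Rigidity)**.** *Let $\chi$ satisfy (C1) and (C2). If $p,q\in O$ are inseparable, then the restriction of $\chi$ to $\{p,q\}^3$ is independent of its second argument or of its third. If $\Gamma=O=\mathbb Z_\ell$ with $\ell$ prime, the same holds on all of $O^3$.*

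### 4.2. The Reduction

Compactness turns Lemma 3 into a finite graph.

**Lemma 4.** *Let $p,q$ be inseparable. There is a finite simple labeled graph $H$ whose vertices include $\{p,q\}^3$, together with three score vectors called states. State $i$ gives $z\in\{p,q\}^3$ the score $z_i$. In each state $i$:*

1. *Every cut has nonnegative surplus.*
2. *If $\operatorname{sur}(S)=0$ and $(p,p,p)\notin S$, then there are $j\ne i$ and $R:\{p,q\}^2\to\{0,1\}$ such that $R(p,p)=R(q,q)=0$ and $\mathbf 1[z\in S]=R(z_i,z_j)$ for all $z\in\{p,q\}^3$.*

A **system** is a list of Boolean constraints of two kinds. A clause says that exactly one of three literals, on distinct variables, is true. A unit fixes one variable. We represent each literal by a vertex with score $q$ when it is true and $p$ when it is false, and each clause by a copy of $H$.

**Lemma 5.** *From a system one can build in polynomial time a simple labeled graph, with $O(1)$ edges per constraint and labels in a fixed finite set. Every solution $w$ extends to a score vector with values in a fixed finite set, under which the following holds.*

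*Let $S\not\ni r$ and $a\in\{p,q\}$. Obtain $w'$ from $w$ by flipping each variable whose literal vertex of score $a$ lies in $S$. Then $\operatorname{sur}(S)$ is at least the number of constraints violated by $w'$.*

So a cut of small surplus that contains the target yields a near-solution with a different target value. The PCP theorem supplies instances with no such near-solution, which proves part 2 of Theorem 1.

### 4.3. A Majority in Every Cut

In the preceding reduction, cuts that do not separate $t$ from $r$ may be tied. A finite symmetry lets us remove all ties.

**Theorem 4.** *Suppose that $\mathcal L$ is a group and that some label has a finite cycle of length at least $2$ on $D$. Then there are finite $D_0,\mathcal L_0$ and $\epsilon>0$ with the following property. Unless NP = RP, no polynomial-time algorithm recovers $x^*\in D_0^V$, given the anchor's score, on all connected graphs with labels in $\mathcal L_0$ in which at least a $\frac12+\epsilon$ fraction of every cut is correct.*

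This applies to synchronization over every nontrivial finite group, and over $SO(d)$ and $SE(d)$ for $d\ge2$. Torsion-free nilpotent groups are left-orderable (see Deroin et al., 2014), which gives the following.

**Corollary 2.** *Assume NP $\ne$ RP, and consider synchronization over a finite, abelian or nilpotent group. Recovery under a strict majority in every cut is in P for all finite $D_0,\mathcal L_0$ if and only if the group is torsion-free.*

## 5. Conclusion and Discussion

We have classified all comparison models with bijective labels. Unless P = NP, recovery of a majority-connected item is efficient on every finite part of the model exactly when the model is orderable.

Three questions remain.

- Under the stronger promise that *all* items are majority-connected, our results do not decide torsion-free groups that are not left-orderable.
- The margins in Theorems 1 and 4 are small constants that depend on the model. We do not know whether hardness persists when, say, 99% of every cut is correct.
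- Theorem 2 needs scores encoded as ordered integers. We do not have a polynomial algorithm for an infinite ordered group given only by multiplication and comparison oracles.

We also make no claim that the noise bound of Theorem 3 is optimal.

## A. Appendix

### A.1. Proof of Lemma 1

Each triangle has two axis-parallel sides, so $\phi^Q_{uv}$ inherits the monotonicity of $\phi_{uv}$. It is also antisymmetric. For $U\not\ni r$, write $Z^Q_U=\sum_{v\in U}Z^Q_v$. Edges inside $U$ cancel in this sum. Hence $Z^Q_U$ is strictly increasing in the coordinates in $U$ and nonincreasing in the others.

Let $\mathbf 0$ and $\mathbf N$ be the points whose non-anchor coordinates all equal $0$ and $N$, respectively. Then $Z^Q(\mathbf 0)<0<Z^Q(\mathbf N)$ in every coordinate.

**Finding a zero on a grid.** We maintain $Z^Q(y)=\tau Z^Q(\mathbf 0)$, starting from $y=\mathbf 0$ and $\tau=1$. While $\tau\ge0$, every non-anchor $y_v$ is below $N$. Otherwise we would have $Z^Q_v(y)\ge Z^Q_v(\mathbf N)>0$.

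For each $v\neq r$, choose the cell $[a_v,b_v)$ containing $y_v$, and let $s_v=(y_v-a_v)/(b_v-a_v)$. For each edge not at the anchor, choose the lower triangle if $s_u+s_v<1$ and the upper triangle otherwise. On the region given by these choices, $Z^Q$ is affine. Its Jacobian $J$ has nonpositive off-diagonal entries and column sums at least $1/(nN)$, so $J^{-1}$ exists and is nonnegative.

Move $y$ in the nonnegative direction $-J^{-1}Z^Q(\mathbf 0)$, decreasing $\tau$ at unit rate. Stop when $\tau=0$, when some $y_v$ reaches $b_v$, or when an edge on a lower triangle reaches $s_u+s_v=1$. Then repeat.

Since $y$ never decreases, vertex $v$ changes cell at most $|Q_v|$ times. Edge $\{u,v\}$ passes from a lower to an upper triangle at most $|Q_u|+|Q_v|$ times. So the procedure ends at a zero, after polynomially many moves on the grids of Algorithm 1. Each stopping point is the unique solution of the current affine equations and one stopping equation, so it has polynomial bit length.

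**Choosing the grid.** Let $W_v$ be $v$'s total weight. For $k=1,\dots,2n$, mark the first unit interval at which the cumulative weight reaches $kW_v/(2n)$. Let $Q_v$ consist of $0$, $N$ and the endpoints of the marked intervals. A long cell contains no marked interval, so its weight is at most $W_v/(2n)$. After $T$ rounds the weights have at most $2T+1$ constant pieces, so this step is efficient.

**Progress.** Write $Z$ for the map on the full grid, and fix a zero $y^\circ$ of it. One exists by the procedure above. If no coordinate of a point $\xi$ is interior to a long cell, then the coarse and full interpolants agree at $\xi$ on every edge. In particular $Z^Q(\xi)=Z(\xi)$.

We claim that in each non-final round, some $y_v$ and $y^\circ_v$ are interior to the same long cell. Suppose not. Then for each $v$ we can choose $\xi_v$ weakly between $y_v$ and $y^\circ_v$ and not interior to a long cell. With $U=\{v:y_v>y_v^\circ\}$,
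$$0=Z^Q_U(y)\ge Z^Q_U(\xi)=Z_U(\xi)\ge Z_U(y^\circ)=0 .$$
If $U$ is nonempty, one of these inequalities is strict. So $U$ is empty, and symmetrically $y=y^\circ$. In a non-final round some $y_v$ is interior to a long cell, and then so is $y^\circ_v$. This contradiction proves the claim.

For each $v\ne r$, fix a unit interval containing $y^\circ_v$. By the claim, the product of their weights at least doubles in each non-final round. Meanwhile each $W_v$ grows by a factor of at most $1+1/(2n)$. After $T$ such rounds, $2^T\le N^ne^{T/2}$, so $T\le6n\ln N$.

At termination, $f_{uv}$ equals the full-grid interpolant at $y$, which gives the stated bounds on $f_{uv}$. The net flow out of $S$ is $-\sum_{v\in S}(y_v-N/2)/(nN)$, whose absolute value is at most $1/2$. ∎

### A.2. Proof of Lemma 2

Let $S$ be the set reachable from $t$ by steps $(u,v)$ along correct edges with $f_{uv}<1$. Suppose $r\notin S$. Every correct edge leaving $S$ carries flow $1$, and every incorrect edge carries at least $-1$. The net outflow is then at least $\operatorname{sur}(S)\ge1$, contradicting Lemma 1.

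So $r\in S$. On each step of the resulting path, the integer $\phi_{uv}(\lfloor y_u\rfloor,\lceil y_v\rceil)$ is less than $1$. The second path is obtained in the same way, using $f_{uv}>-1$. ∎

### A.3. Proof of Theorem 2

Let the keys $1,\dots,N-1$ enumerate, in lexicographic order, the pairs $(a,i)$ with $1\le a\le M$ and $-n\le i\le n$. Define
$$\phi_{uv}\big((a,i),(b,j)\big)=\begin{cases}\sigma_{uv}(a,b)&\text{if }\sigma_{uv}(a,b)\ne0,\\ \operatorname{sign}(i-j)&\text{otherwise.}\end{cases}$$
If $k$ or $l$ is $0$ or $N$, put $\phi_{uv}(k,l)=\operatorname{sign}(k-l)$. This is a flow rule. Let $k^*_v$ be the key of $(x^*_v,0)$, and apply Lemma 1 with $k_r=k_r^*$.

Take a step $(u,v)$ of the first path in Lemma 2, and suppose $y_v\le k^*_v+j$ for an integer $0\le j<n$. By monotonicity, $\phi_{uv}(\lfloor y_u\rfloor,k^*_v+j)\le0$. The edge is correct, so $\phi_{uv}(k^*_u+j+1,k^*_v+j)=1$. Hence $y_u<k^*_u+j+1$.

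The path can be taken simple, so induction from $r$ gives $y_t\le k^*_t+n-1$. The second path gives $y_t\ge k^*_t-(n-1)$. Thus the score component of the key $\lfloor y_t\rfloor$ is $x^*_t$. ∎

### A.4. Proof of Theorem 3

Choose a power of two $\delta$, as large as possible subject to $(\kappa^{n-1}+(\kappa+1)\Lambda+1)\delta\le\epsilon$. Put $N=4/\delta+2$, and let $k\in[0,N]$ represent the value $-2+(k-1)\delta$.

On keys $1,\dots,N-1$, let $\phi_{uv}$ be the sign of $F_{uv}-p_{uv}$ at the represented values. Treat keys $0$ and $N$ as in A.3. Round the anchor to the nearest key, apply Lemma 1, and let $\hat\theta_v$ be the value represented by $y_v$.

Take a step $(u,v)$ of the first path. Suppose $\hat\theta_v\le\theta^*_v+e$, where $e\ge0$ and $e+\delta\le1$. Then $\lceil y_v\rceil<N$.

If $\lfloor y_u\rfloor=0$, then $\hat\theta_u<\theta_u^*$. Otherwise, the inequality $\phi_{uv}(\lfloor y_u\rfloor,\lceil y_v\rceil)\le0$ forces both keys into $\{1,\dots,N-1\}$. Their values $a,b$ satisfy
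$$F_{uv}(a,b)\le F_{uv}(\theta^*_u,\theta^*_v)+\eta,\qquad b\le\theta^*_v+e+\delta .$$
The slope bounds give $a\le\theta^*_u+\eta/\mu+\kappa(e+\delta)$. In either case,
$$\hat\theta_u\le\theta^*_u+\eta/\mu+\kappa(e+\delta)+\delta .$$

Start with $e=\delta$ at the anchor and iterate at most $n-1$ times. Throughout, $e+\delta\le\Lambda\eta/\mu+\epsilon\le1$, which proves the upper bound. The second path gives the lower bound.

If $F_{uv}$ depends only on $a-b$, we get $a-b\le\theta^*_u-\theta^*_v+\eta/\mu$ directly. The recursion then holds with $\kappa=1$. ∎

### A.5. Proof of Lemma 3

Applying (C2) to $(a,hb,hc)$ and $h^{-1}$ shows that it also holds with $\chi(a,b,hc)$ in its conclusion. The hypotheses are therefore symmetric in the last two arguments. They are also preserved by replacing $\chi$ with $1-\chi$.

Put $X(b,c)=\{a:\chi(a,b,c)=1\}$. By (C1), $X(hb,hc)=hX(b,c)$. Two sets are called incomparable if neither contains the other.

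**Step 1: moving one argument.** Let $B=X(b,c)$ and $A=X(hb,c)$. We claim that
$$(A\subseteq B\ \text{ or }\ A\subseteq hB)\qquad\text{and}\qquad(A\supseteq B\ \text{ or }\ A\supseteq hB).\tag{1}$$
Suppose $a\in A\setminus B$ and $a'\in A\setminus hB$. Since $O$ is an orbit, there is $k\in\Gamma$ with $ka=a'$. By (C1),
$$\chi(a',hb,c)=\chi(a',khb,kc)=1,\qquad \chi(a',kb,kc)=\chi(a',hb,hc)=0 .$$
Applying (C2) to the first pair, with the element $k$, gives $\chi(a',hb,kc)=1$. Applying it to the second pair, with the element $hk^{-1}$, gives $\chi(a',hb,kc)=0$. This contradiction proves the first half of (1). Complementing $\chi$ proves the second.

Three consequences follow from (1).

- (a) If $hB=B$, then $A=B$.
- (b) If $hB$ and $B$ are incomparable, then $A=B$ or $A=hB$.
- (c) If $A$ and $B$ are incomparable, then $A=hB$.

**Step 2: the same argument is ignored throughout.** Now fix $B=X(p,p)$. Call $h$ **crossing** if $hB$ and $B$ are incomparable. The crossing elements are closed under inverses. Let $K$ be the group they generate.

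Suppose a crossing element $h_0$ exists. By (b), $X(h_0p,p)$ equals $B$ or $h_0B$. In the second case, $X(p,h_0^{-1}p)=B$. After exchanging the last two arguments and inverting $h_0$ if necessary, we may assume $X(h_0p,p)=B$.

Call $b$ **neutral** if $X(b,p)=B$. We claim that if $b$ and $hb$ are neutral for one crossing $h$, then $kb$ is neutral for every crossing $k$.

If not, (b) gives $X(kb,p)=kB$. This set is incomparable with $X(hb,p)=B$. Apply (c) at the pair $(hb,p)$ with the element $kh^{-1}$. It gives $kB=kh^{-1}B$, so $hB=B$. This contradicts the assumption that $h$ is crossing.

The hypothesis of the claim holds at $p$. If it holds at $b$, then it holds at $kb$ for every crossing $k$, with $k^{-1}$ in the role of $h$. By induction, every point of $Kp$ is neutral. For $g\in K$ we obtain
$$X(gp,p)=X(p,p),\qquad X(p,gp)=gX(g^{-1}p,p)=X(gp,gp).\tag{2}$$

**Step 3: constructing a preorder.** Join two translates of $B$ by an edge if they are incomparable. Translates in different components are strictly nested. If a set is comparable with both ends of an edge, it lies on the same side of both, since otherwise the ends would be nested. Hence inclusion linearly orders the components.

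This order is $\Gamma$-invariant. Pulling it back along $b\mapsto X(b,b)$ gives an invariant total preorder on $O$.

Write $q=gp$. Since $p,q$ are inseparable, $gB$ lies in the component of $B$.

If $gB=B$, then (a) and symmetry give $X(q,p)=X(p,q)=X(q,q)=B$, and we are done. Otherwise there is a path $g_0B,\dots,g_mB$ with $g_0=1$, $g_m=g$ and $m\ge1$. Each $g_{i-1}^{-1}g_i$ is crossing, so $g\in K$. Then (2) says that $\chi$ ignores its second argument on $\{p,q\}^3$, up to the exchange made in Step 2.

Finally, let $\Gamma=O=\mathbb Z_\ell$, and take any $p$. If $B$ is empty or all of $O$, then (a) shows that $\chi$ is constant. Otherwise, since $\ell$ is prime, every nonzero translate of $B$ is a different set of the same size. So $K=\Gamma$, and (2) with (C1) gives $X(b,c)=X(c,c)$ for all $b,c$, up to the same exchange. ∎

### A.6. Proof of Lemma 4

Each instance of (C1) or (C2) involves finitely many values of $\chi$. By compactness of $\{0,1\}^{O^3}$ and Lemma 3, some finite family of instances already implies two conclusions: $\chi$ ignores its second or third argument on $\{p,q\}^3$, and $\chi(p,p,p)=\chi(q,q,q)$.

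A **link of type $h$** from $u$ to $v$ is a path of length at least three, with new internal vertices, whose labels compose to $h$. One exists for every $h\in\Gamma$, because words can be padded with $\pi\pi^{-1}$. Given the score of $u$, assign the internal scores by following the labels. All edges but the last are then correct. The last is correct exactly when $x_v=hx_u$.

For each instance in the finite family, add the following test, whose named vertices are triples of scores.

- For (C1), add a link of type $h$ from $(a,b,c)$ to $(ha,hb,hc)$.
- For (C2), add identity links along
$$(a,b,c)\to(a,hb,c)\to(a,hb,hc)\to(ha,hb,hc),$$
and a new link of type $h$ from the first of these vertices to the last.

Also add the images of these tests under the cyclic shifts of the three coordinates. Equal triples are the same vertex, and we include all of $\{p,q\}^3$. In state $i$, each triple receives its $i$-th coordinate.

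In every state, a (C1) test is entirely correct. A (C2) test is a closed trail with at most one incorrect edge, because each coordinate changes on at most one of its identity links. By Example 1, each test has nonnegative surplus. This proves part 1.

For part 2, by symmetry let $i=1$. If $\operatorname{sur}(S)=0$, then each test has surplus zero. Let $\chi$ be the indicator of $S$ on the triples in $H$, extended arbitrarily.

A failed instance of (C1) would cut an entirely correct link, giving its test positive surplus. A failed instance of (C2) would cut the first two links of its test. Both are entirely correct in state 1, so that test would also have positive surplus. Hence $\chi$ satisfies the finite family, and part 2 follows. ∎

### A.7. Proof of Lemma 5

Create an anchor with score $p$, and a vertex $[\lambda]$ for each literal $\lambda$. For a clause $(\lambda_1,\lambda_2,\lambda_3)$, take a copy of $H$ and make these identifications:

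- $(p,p,p)$ is the anchor;
- the triple with $q$ only in position $k$ is $[\lambda_k]$;
- the triple with $p$ only in position $k$ is $[\neg\lambda_k]$.

For a unit, link the anchor to both literal vertices of its variable, with types that enforce the required scores.

Given a solution $w$, put each copy of $H$ in the state $i$ for which $\lambda_i$ is true. These states agree on shared vertices, and all unit links are correct. So every constraint contributes nonnegative integer surplus. It suffices to show that a constraint contributing zero is satisfied by $w'$.

For a unit, neither literal vertex lies in $S$, so its variable is not flipped.

For a clause in state $i$, take $j$ and $R$ from Lemma 4. Let $b$ be the element of $\{p,q\}$ other than $a$. The vertex of score $a$ belonging to the $k$-th variable is a triple $z$ with $z_i=a$. It has $z_j=b$ exactly when $\lambda_k$ differs between states $i$ and $j$, that is, when $k\in\{i,j\}$.

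If $R(a,b)=0$, no variable of the clause is flipped. If $R(a,b)=1$, exactly $\lambda_i$ and $\lambda_j$ are flipped. In both cases the clause remains satisfied. ∎

### A.8. Proof of Theorem 1

Part 1 was deduced from Theorem 2 in Section 3.1. We prove part 2.

**Expressing predicates.** For literals $\alpha,\beta$ on distinct variables, consider the clauses
$$(g,d,\neg\alpha),\qquad(g,e,\neg\beta),\qquad(d,e,f)$$
with new variables $d,e,f,g$. Checking the four cases shows that they have exactly one solution for each value of $(\alpha,\beta)$, and that $g=\alpha\wedge\beta$ in it.

Chaining these gadgets and adding a unit forbids any given pattern of values. Thus every predicate of constant arity is expressed by a constant-size system, which we call its **block**. The auxiliary variables of a block are determined by the original ones.

**The instance.** By the PCP theorem (Arora et al., 1998), there are $\delta>0$ and a polynomial-time map from formulas to 3-CNFs with the following property. Satisfiable formulas map to satisfiable ones. For an unsatisfiable formula, every assignment violates at least a $\delta$ fraction of the output clauses.

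Given formulas $\varphi_0,\varphi_1$, let $\psi_0,\psi_1$ be their images on disjoint variables. Repeat clauses so that each has $m$ of them. With a new variable $s$, form the predicates $s\vee C$ for $C\in\psi_0$ and $\neg s\vee C$ for $C\in\psi_1$. Replace them by blocks, apply Lemma 5, and let $t=[s]$. The graph has at most $C_0m$ edges, for a constant $C_0$.

Suppose exactly one formula, $\varphi_\beta$, is satisfiable. Then the system has a solution $w$ with $s=\beta$, and every assignment with $s\ne\beta$ violates at least $\delta m$ constraints.

Under the score vector of $w$, all cuts have nonnegative surplus. If $t\in S$ and $r\notin S$, apply Lemma 5 with $a=x^*_t$. The resulting $w'$ flips $s$, so
$$\operatorname{sur}(S)\ge\delta m\ge(\delta/C_0)|E| .$$
The promise therefore holds with $\epsilon=\delta/(2C_0)$, and $x^*_t$ reveals $\beta$.

**Deciding satisfiability.** Given a formula $\varphi$, let $\varphi_0,\varphi_1$ be its restrictions on the first variable. Run the recovery algorithm on the instance above, within its time bound. Set the variable to $1$ if the output is $q$, and to $0$ otherwise.

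If exactly one restriction is satisfiable, this choice is right. If both are, either choice is right. Repeat for the remaining variables and check the final assignment. This decides satisfiability. ∎

### A.9. Proof of Theorem 4

We use the smooth, strong, canonical PCP of Paradise (2021) in the following form. There are constants $k$ and $\alpha>0$ and a polynomial-time map from formulas $\varphi$ to lists of Boolean predicates of arity at most $k$, such that:

- every variable occurs in the same number of predicates;
- if $\varphi$ is unsatisfiable, so is the list;
- if $\varphi$ has exactly one satisfying assignment, the list has a solution $w$, and every assignment at relative distance $\gamma$ from $w$ violates at least an $\alpha\gamma$ fraction of the predicates.

In the last case, counting occurrences gives the following fact.

$(\ast)$ *If an assignment violates $Y$ predicates, then at most $(k/\alpha)Y$ predicates contain a variable on which it differs from $w$.*

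**The graph.** Replacing the given label by a power, we may assume it has a cycle of prime length $\ell$. Identify that cycle with $\mathbb Z_\ell$. Powers of the label act on it as translations, and they are themselves labels.

Build the gadget of A.6 on all of $\mathbb Z_\ell^3$, using all tests with $h\ne0$ and a single edge for each link. We allow parallel edges for now. The gadget is connected, and all its surpluses are nonnegative. By Lemma 3 and (C1), in state $i$ a zero-surplus set avoiding $(0,0,0)$ has the form
$$\{z:\rho(z_j-z_i)=1\}$$
for some $j\ne i$ and some $\rho:\mathbb Z_\ell\to\{0,1\}$ with $\rho(0)=0$.

Replace the predicates by blocks. For each literal $\lambda$ and each $c\ne0$, create a vertex $[\lambda,c]$ whose intended score is $c$ if $\lambda$ is true and $0$ otherwise. Give each clause $(\lambda_1,\lambda_2,\lambda_3)$ a copy of the gadget, with these identifications:

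- $(0,0,0)$ is the anchor;
- the triple with $c$ in position $i$ and $0$ elsewhere is $[\lambda_i,c]$;
- the triple with $0$ in position $i$ and $c$ elsewhere is $[\neg\lambda_i,c]$.

For a unit, join the anchor to all vertices of its variable, with labels that enforce the required scores.

**The margin.** Suppose $\varphi$ has exactly one satisfying assignment, and use the score vector of $w$. By uniqueness, every variable occurs in some clause or unit, so the graph is connected.

Fix a nonempty $S\not\ni r$, and let $Y$ be the number of blocks with positive surplus. Then $\operatorname{sur}(S)\ge Y$. For $c\ne0$, obtain $w^c$ from $w$ by flipping each variable whose false literal $\lambda$ has $[\lambda,c]\in S$.

In a zero-surplus clause, $w^c$ flips exactly $\lambda_i$ and $\lambda_j$ if $\rho(c)=1$, and nothing otherwise. In a zero-surplus unit, it flips nothing. So $w^c$ satisfies every zero-surplus block, and violates at most $Y$ predicates.

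Consider a zero-surplus block in which no $w^c$ flips an original variable. Its auxiliary variables are determined by the original ones, so they are not flipped either. Hence $\rho\equiv0$ in all its clauses, and the block has no edge crossing the cut.

By $(\ast)$, at most $(1+\ell k/\alpha)Y$ blocks contain a crossing edge. Each block has $O(1)$ edges, so $\operatorname{sur}(S)$ is at least a constant fraction of the size of the cut. This gives a margin $\epsilon$, which we may take to be at most $1/4$.

**Removing parallel edges.** If there are $m$ edges, replace each vertex by a clique on $3m+1$ vertices with identity labels. Attach the $i$-th original edge to the $i$-th members of its two cliques. A cut that splits a clique has at least $3m$ correct edges and at most $m$ incorrect ones. All other cuts are unchanged.

**Conclusion.** A recovery algorithm would find $w$ whenever $\varphi$ has exactly one satisfying assignment. Its output can be checked against the predicates, and the check always fails if $\varphi$ is unsatisfiable. By Valiant & Vazirani (1986), such an algorithm implies NP = RP. ∎
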